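\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,geometry,bm,natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\g}{\bm{\gamma}_1}
\newcommand{\hg}{\hat{\bm{\gamma}}_1}
\newcommand{\SR}{\bm{S}_R}
\newcommand{\SE}{\bm{S}_E}
\newcommand{\ST}{\bm{S}_T}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Gam}{\bm{\Gamma}}
\newcommand{\Lam}{\bm{\Lambda}}
\newcommand{\rh}{\bm{\rho}}
\newcommand{\ep}{\bm{\epsilon}}
\newcommand{\et}{\bm{\eta}}
\allowdisplaybreaks

\begin{document}
\title{Admissible weights in the multivariate allometric regression model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract}\\
In multivariate allometric regression, the common direction of regression and of largest variance is estimated by the first principal eigenvector of $(1-w)\SR+w\SE$, where $\SR$ and $\SE$ are the regression and residual sum-of-squares matrices.
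This paper asks which weights $w$ can be justified in finite samples.
We prove that the estimator is admissible under the mean squared error if and only if $w\le 1/2$.
The result holds for every sample size and all numbers of variables, including more responses than observations.
The data-driven estimator of Tsukuda and Matsuura is also shown to be inadmissible, and dominating estimators are given explicitly.
If there is one explanatory variable, or if the minor eigenvalues of the covariance matrix are equal, then the estimation error is stochastically increasing in $w$ on $[1/2,1]$.
\vspace{3mm}\\
{\bf Keywords}: admissibility, allometric extension, log-concavity, principal component analysis, stochastic order.
\vspace{3mm}\\
{\bf Mathematics Subject Classification}: 62C15, 62H12, 62H25

\section{Introduction}\label{sec:1}

Allometry studies often suppose that covariates such as age or sex shift the mean of the measurements along the axis on which individuals vary most.
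The fitted values and the residuals of a regression then carry independent information on one direction, and the analyst has to decide how to weight them.
We determine exactly which fixed weights give an estimator that cannot be uniformly improved.

The multivariate allometric regression model of \cite{TI06} is
\begin{equation}\label{model}
\bm{Y}=\bm{1}_n\bm{\mu}'+\bm{X}\bm{\alpha}\g'+\bm{E}.
\end{equation}
Here $\bm{Y}$ is $n\times p$, the known $n\times q$ matrix $\bm{X}$ has rank $q$ and satisfies $\bm{X}'\bm{1}_n=\bm{0}$, and the rows of $\bm{E}$ are independent $\mathcal{N}_p(\bm{0},\Sig)$ vectors.
Moreover, $\Sig=\Gam\Lam\Gam'$, where $\Gam=(\g,\dots,\bm{\gamma}_p)$ is orthogonal and $\Lam=\diag(\lambda_1,\dots,\lambda_p)$ with $\lambda_1>\lambda_2\ge\dots\ge\lambda_p>0$.
All of $\bm{\mu},\bm{\alpha},\Gam,\Lam$ are unknown.
We assume only that $p\ge2$, $q\ge1$, and $n>1+q$.

Let $\SR$, $\SE$, and $\ST=\SR+\SE$ be the regression, residual, and total sum-of-squares matrices.
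\cite{TM24} introduced the first principal eigenvector $\hg(w)$ of
\[ \bm{S}(w)=(1-w)\SR+w\SE \qquad (0\le w\le1) \]
as an estimator of $\g$.
The choice $w=1/2$ is ordinary principal component analysis, and is denoted by $\hg^{(T)}$.
By an estimator we mean any measurable function $\hg$ of $\bm{Y}$ with $\|\hg\|=1$.
Following these authors, we evaluate it by the mean squared error up to sign,
\[ R(\hg)=\E\Bigl[\min_{\theta=-1,1}\|\theta\hg-\g\|^2\Bigr]=2-2\E\bigl[|\hg'\g|\bigr]. \]
An estimator is admissible if no other estimator has a mean squared error that is nowhere larger and somewhere smaller.

\cite{TM24} bounded $R(\hg(w))$ from above, showed that the minimizer $w^*$ of the bound is less than $2/3$, and recommended $\hg(\hat w^*)$ with a plug-in estimate $\hat w^*$.
\cite{TM26} obtained the limiting normal distribution of $\hg(w)$ for fixed $p$.
For related problems with isotropic noise, \cite{HYFB23} and \cite{BNIM25} found asymptotically optimal weights in high dimensions.
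Neither upper bounds nor limits order the exact risks.
The closest finite-sample result that we know is due to \cite{ASZ85}, who proved that the first principal component is best invariant and admissible for the direction of a linear functional relationship with spherical errors.
Their setting corresponds to $w=0$ at the boundary $\Sig=\sigma^2\bm{I}_p$ of \eqref{model}.

In this paper, we prove that
\begin{center}
$\hg(w)$ is admissible if and only if $0\le w\le 1/2$
\end{center}
(Theorems~\ref{thm:adm} and~\ref{thm:inadm}).
The boundary does not depend on $n$, $p$, or $q$.
The excluded weights are not artificial: if $\bm{\alpha}\ne\bm{0}$ and the first component explains at least three quarters of the error variance, then $w^*>1/2$ (Remark~\ref{rem:wstar}).
We show that $\hg(\hat w^*)$ is inadmissible too.
When $q=1$, which covers two groups with a common covariance matrix, we prove more: for every $\Sig$ and $\bm{\alpha}$, the whole distribution of the error worsens as $w$ increases from $1/2$ to $1$ (Theorem~\ref{thm:mono}).
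The same holds for every $q$ when $\lambda_2=\dots=\lambda_p$.

\section{A representation of the mean squared error}\label{sec:2}

Put $N=n-1$ and $m=n-1-q$.
An orthogonal transformation of the rows of $\bm{Y}$ yields independent statistics $\sqrt n\,\bar{\bm{y}}$, $\bm{Z}_R$ ($q\times p$), and $\bm{Z}_E$ ($m\times p$), where $\bar{\bm y}$ is the sample mean, $\SR=\bm{Z}_R'\bm{Z}_R$, and $\SE=\bm{Z}_E'\bm{Z}_E$.
The rows of $\bm{Z}=(\bm{Z}_R',\bm{Z}_E')'$ are independent and normal with covariance matrix $\Sig$, and
\[ \E[\bm{Z}_R]=\bm{\nu}\g',\qquad \E[\bm{Z}_E]=\bm{0},\qquad \bm{\nu}=(\bm{X}'\bm{X})^{1/2}\bm{\alpha}. \]
Let $c=\|\bm{\nu}\|^2=\|\bm{X}\bm{\alpha}\|^2$, and let $\E_0$ denote expectation under $\bm{\alpha}=\bm{0}$.
The likelihood ratio against $\bm{\alpha}=\bm{0}$ is $\exp\{(\bm{\nu}'\bm{Z}_R\g-c/2)/\lambda_1\}$.
The distribution of $(\SR,\SE)$ does not depend on the direction of $\bm{\nu}$, so we may average over this direction.
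For every integrable function $F$ of $(\SR,\SE)$, this gives
\begin{equation}\label{tilt}
\E[F]=\E_0[F\,h(\g'\SR\g)],\qquad
h(s)=\sum_{k=0}^\infty h_ks^k,\quad
h_k=\frac{e^{-c/(2\lambda_1)}}{k!\,(q/2)_k}\Bigl(\frac{c}{4\lambda_1^2}\Bigr)^k ,
\end{equation}
where $(\cdot)_k$ is the rising factorial.
Note that $h_0>0$, $h_k\ge0$, and $h(s)\le\exp(\sqrt{cs}/\lambda_1)$.

For a symmetric matrix $\bm{A}$, let $\langle\cdot\rangle_{\bm{A}}$ denote expectation over a random orthogonal matrix $\Gam$, with first column $\g$, whose density with respect to the Haar measure is proportional to
\[ \exp\{-\tr(\Lam^{-1}\Gam'\bm{A}\Gam)/2\}. \]
Call $\hg$ equivariant if it is a function of $(\SR,\SE)$ that changes to $\pm\bm{O}\hg$ when both matrices are conjugated by an orthogonal matrix $\bm{O}$.
Its mean squared error is then free of $\Gam$, and we may give $\Gam$ the Haar distribution, a standard reduction; see, e.g., \cite{W21}.
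From \eqref{tilt} and the Bayes formula,
\begin{equation}\label{risk}
R(\hg)=2-2\sum_{k=0}^\infty h_k\,\bar{\E}_0\Bigl[\bigl\langle|\hg'\g|\,(\g'\SR\g)^k\bigr\rangle_{\ST}\Bigr],
\end{equation}
where $\bar\E_0$ refers to the marginal distribution of $\bm{Z}$ under $\bm{\alpha}=\bm{0}$, which has a positive density.

The following coordinates will be used twice.
Given a unit vector $\rh$ with $t=\rh'\g\ne0$, choose a $p\times(p-1)$ matrix $\bm{H}$ such that $(\rh,\bm{H})$ is orthogonal,
\begin{equation}\label{basis}
\bm{H}'\Sig^{-1}\bm{H}=\diag(\kappa_1,\dots,\kappa_{p-1}),\quad\mbox{and}\quad \ep=\bm{H}'\g\ \mbox{has nonnegative elements}.
\end{equation}
Since no column of $\bm{H}$ equals $\pm\g$, the numbers $\Delta_j=\kappa_j-1/\lambda_1$ are positive.
Multiplying $\g=t\rh+\bm{H}\ep$ by $\bm{H}'\Sig^{-1}$ gives
\begin{equation}\label{cross}
\bm{H}'\Sig^{-1}\rh=-\bm{\Delta}\ep/t,\qquad \bm{\Delta}=\diag(\Delta_1,\dots,\Delta_{p-1}).
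\end{equation}

The next lemma deals with the term $k=0$ of \eqref{risk}, which does not involve the regression.

\begin{lemma}\label{lem:top}
Suppose that the largest eigenvalue of $\bm{A}$ is simple, with unit eigenvector $\bm{u}_1$.
Then $\langle|\bm{x}'\g|\rangle_{\bm{A}}<\langle|\bm{u}_1'\g|\rangle_{\bm{A}}$ for every unit vector $\bm{x}\ne\pm\bm{u}_1$.
Moreover, $\langle|\bm{u}_1'\g|\rangle_{\bm{A}}\ge\sqrt{2/(\pi p)}$.
\end{lemma}

\begin{proof}
The curve $\bm{x}_s=e^{s\bm{A}}\bm{x}/\|e^{s\bm{A}}\bm{x}\|$ has velocity $\bm{b}=(\bm{I}-\bm{x}\bm{x}')\bm{A}\bm{x}$ at $s=0$.
Hence the derivative of $\langle|\bm{x}_s'\g|\rangle_{\bm A}$ at $s=0$ is $\langle\mathrm{sgn}(t)\,\bm{b}'\g\rangle_{\bm A}$, where $t=\bm{x}'\g$.

Condition on $\rh=\Gam'\bm{x}$, and apply \eqref{basis} and \eqref{cross} with $\Sig$ replaced by $\Lam$ and $\g$ replaced by the first coordinate vector.
With $\bm{\beta}=\bm{H}'\Gam'\bm{A}\bm{x}$, we have $\bm{b}'\g=\ep'\bm{\beta}$ and
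\[
\tr(\Lam^{-1}\Gam'\bm{A}\Gam)=(\rh'\Lam^{-1}\rh)\,\bm{x}'\bm{A}\bm{x}+\sum_j\kappa_j(\bm{H}'\Gam'\bm{A}\Gam\bm{H})_{jj}-\frac2t\sum_j\Delta_j\epsilon_j\beta_j .
\]
Multiplying $\Gam$ from the right by the reflection that reverses the $j$-th column of $\bm{H}$ preserves the conditional Haar measure.
It reverses $\beta_j$ and leaves every other term in this display unchanged.
Therefore,
\[
\bigl\langle\mathrm{sgn}(t)\,\bm{b}'\g\bigm|\rh\bigr\rangle_{\bm A}
=\sum_j\bigl\langle|\epsilon_j\beta_j|\tanh(\Delta_j|\epsilon_j\beta_j/t|)\bigm|\rh\bigr\rangle_{\bm A}.
\]
If $\bm{x}$ is not an eigenvector, then $\ep'\bm{\beta}=\bm{b}'\g\ne0$ almost surely, and the derivative is positive.
Thus $\langle|\bm{x}_s'\g|\rangle_{\bm A}$ increases strictly along every nonconstant curve of this form.

If $\bm{x}'\bm{u}_1\ne0$, then $\bm{x}_s\to\pm\bm{u}_1$ as $s\to\infty$.
Otherwise $\bm{x}_s$ tends to an eigenvector orthogonal to $\bm{u}_1$, and the open arc from this eigenvector to $\bm{u}_1$ is another such curve.
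This proves the first assertion.
The second follows by averaging $\bm{x}$ over the sphere, because $\E|\xi_1|/\E\|\bm{\xi}\|\ge\sqrt{2/(\pi p)}$ for $\bm{\xi}\sim\mathcal{N}_p(\bm{0},\bm{I})$.
\end{proof}

\section{Admissibility for $w\le1/2$}\label{sec:3}

We exhibit $\hg(w)$ as a Bayes estimator.
The intercept is removed by a normal prior, in the manner of \cite{KS65}.

\begin{theorem}\label{thm:adm}
If $0\le w\le1/2$, then $\hg(w)$ is admissible.
\end{theorem}

\begin{proof}
Let $\g$ be uniform on the sphere.
Put $\lambda=2/(2-w)$ and $\sigma^2=2/(1+w)-\lambda$; the condition $w\le1/2$ is exactly $\sigma^2\ge0$.
Given $\g$, let $\Sig=\bm{I}+(\lambda-1)\g\g'$ and, independently,
\[ \bm{\nu}\sim\mathcal{N}_q(\bm{0},\sigma^2\bm{I}),\qquad \sqrt n\,\bm{\mu}\sim\mathcal{N}_p(\bm{0},\lambda\bm{I}-\Sig). \]
Given $\g$ alone, $\sqrt n\,\bar{\bm{y}}$ and the rows of $\bm{Z}_R$ and $\bm{Z}_E$ are independent centered normal vectors.
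Their precision matrices are $\bm{I}/\lambda$, $\bm{I}-(1-w)\g\g'/2$, and $\bm{I}-w\g\g'/2$, respectively.
The posterior density of $\g$ is therefore proportional to $\exp\{\g'\bm{S}(w)\g/4\}$.
By Lemma~\ref{lem:top} with $\bm{A}=\bm{S}(w)$ and $\Lam=\diag(2,1,\dots,1)$, the posterior risk is minimized only at $\pm\hg(w)$, for almost all $\bm{Y}$.

Suppose that $R(\tilde{\bm\gamma}_1)\le R(\hg(w))$ for all parameter values.
The inequality then holds on the support of the prior.
For $w=0$, where $\Sig=\bm{I}$, this follows by letting $\lambda\downarrow1$, since the loss is bounded and the densities converge in $L^1$.
Hence $\tilde{\bm\gamma}_1$ is also a Bayes estimator, so that $\tilde{\bm\gamma}_1=\pm\hg(w)$ almost everywhere and the two risks coincide.
\end{proof}

\section{Inadmissibility for $w>1/2$}\label{sec:4}

For $w>1/2$,
\[ \bm{S}(w)/w=\ST-\vartheta\SR,\qquad \vartheta=2-1/w\in(0,1], \]
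so $\hg(w)$ tends to be displaced from $\hg^{(T)}$ away from the regression direction.
We identify samples for which such a displacement increases every term of \eqref{risk}, whatever $\Lam$ is.
Improving an equivariant estimator through its conditional risk is a classical idea; see \cite{BZ74}.

Almost surely, $\ST$ has $r=\min\{N,p\}\ge2$ positive eigenvalues, all distinct.
Let $\bm{u}_1=\hg^{(T)},\bm{u}_2,\dots,\bm{u}_r$ be the corresponding unit eigenvectors.
For an estimator $\hg$ and $2\le i,j\le r$, put
\[
\eta_j=-\frac{\bm{u}_j'\hg}{\bm{u}_1'\hg},\qquad
\zeta_j=\frac{\bm{u}_j'\SR\bm{u}_1}{\bm{u}_1'\SR\bm{u}_1},\qquad
C_{ij}=\frac{\bm{u}_i'\SR\bm{u}_j}{\bm{u}_1'\SR\bm{u}_1},\qquad
\delta=\max\Bigl\{\|\et\|,\frac{\tr(\bm{C})}{\min_j|\zeta_j|}\Bigr\}.
\]
Let $\mathcal{E}$ be the event that these quantities are defined, that $\hg$ lies in the column space of $\ST$, and that
\begin{equation}\label{event}
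\eta_j\zeta_j>0\quad(j=2,\dots,r),\qquad 20p^{3/2}\delta^2<\|\et\|.
\end{equation}
The event involves no unknown parameter and does not depend on the signs of the eigenvectors.

\begin{theorem}\label{thm:switch}
Let $\hg$ be equivariant, and let $\tilde{\bm\gamma}_1$ equal $\hg^{(T)}$ on $\mathcal{E}$ and $\hg$ elsewhere.
If $\mathcal{E}$ has positive Lebesgue measure as a set of matrices $\bm{Z}$, then $R(\tilde{\bm\gamma}_1)<R(\hg)$ for every parameter value.
\end{theorem}

\begin{proof}
The estimator $\tilde{\bm\gamma}_1$ is equivariant.
Fix a sample in $\mathcal{E}$, write $\langle\cdot\rangle$ for $\langle\cdot\rangle_{\ST}$, and put $x=|\bm{u}_1'\g|$ and $g_j=\mathrm{sgn}(\bm{u}_1'\g)\,\bm{u}_j'\g$ for $j=2,\dots,r$.
The column space of $\SR$ is contained in that of $\ST$, so
\[ Q:=\frac{\g'\SR\g}{\bm{u}_1'\SR\bm{u}_1}=x^2+2x\bm{\zeta}'\bm{g}+\bm{g}'\bm{C}\bm{g}. \]
By \eqref{risk}, it suffices to show that
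\begin{equation}\label{goal}
\bigl\langle(x-|\hg'\g|)Q^k\bigr\rangle>0\qquad(k=0,1,2,\dots).
\end{equation}
For $k=0$ this is Lemma~\ref{lem:top}.
Let $k\ge1$.

Since $\SR$ is nonnegative definite, $\zeta_j^2\le C_{jj}\le\tr(\bm{C})$, and hence $\sqrt{\tr(\bm{C})}\le\delta$.
The triangle inequality for the seminorm defined by $\SR$ gives
\begin{equation}\label{Qx}
|\sqrt Q-x|\le\sqrt{\bm{g}'\bm{C}\bm{g}}\le\delta .
\end{equation}
With $\sigma=(1+\|\et\|^2)^{1/2}$, we have
\[ \sigma(x-|\hg'\g|)=(\sigma-1)x+(x-|x-\et'\bm{g}|). \]
The last term equals $\et'\bm{g}$ when $x\ge\delta$, and it is always at least $-\|\et\|$.

First, consider the region $x\ge\delta$.
The distribution of $(x,\bm{g})$ is unchanged by reversing one $g_j$, because the reflection that reverses $\bm{u}_j$ commutes with $\ST$.
The part of $Q$ that is odd in $g_j$ is
\[ 2g_j\Bigl(x\zeta_j+\sum_{i\ne j}C_{ji}g_i\Bigr),\qquad\mbox{where}\quad \Bigl|\sum_{i\ne j}C_{ji}g_i\Bigr|\le\tr(\bm{C})\le x|\zeta_j|. \]
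Thus $Q$ is at least as large when $g_j$ has the sign of $\zeta_j$ as when it has the opposite sign.
As $\eta_j\zeta_j>0$, it follows that $\langle\eta_jg_jQ^k1\{x\ge\delta\}\rangle\ge0$ for every $j$.

Next, on the region $x<\delta$, \eqref{Qx} gives $Q\le4\delta^2$.
Combining the two regions, we obtain
\begin{equation}\label{two}
\sigma\bigl\langle(x-|\hg'\g|)Q^k\bigr\rangle\ge(\sigma-1)\langle xQ^k\rangle-\|\et\|(2\delta)^{2k}.
\end{equation}

Finally, put $x_0=\sqrt{2/(\pi p)}$.
From \eqref{event} and $\|\et\|\le\delta$, we have $\delta<1/(20p^{3/2})<x_0/20$, and in particular $\sigma-1\ge0.49\|\et\|^2$.
The function $x\mapsto x\max\{x-\delta,0\}^{2k}$ is convex and nondecreasing on $[0,\infty)$.
Hence \eqref{Qx}, the Jensen inequality, and Lemma~\ref{lem:top} yield $\langle xQ^k\rangle\ge x_0(0.95x_0)^{2k}$.
The ratio of the second term to the first term on the right-hand side of \eqref{two} is therefore at most
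\[
\frac{1}{0.49\,x_0\|\et\|}\Bigl(\frac{2\delta}{0.95x_0}\Bigr)^{2k}
\le\frac{4\delta^2}{0.49\cdot0.95^2\,x_0^3\|\et\|}
\le\frac{18p^{3/2}\delta^2}{\|\et\|}<1 .
\]
This proves \eqref{goal}.
\end{proof}

We apply this theorem to fixed weights and to the feasible weight of \cite{TM24}.
Their oracle weight is
\[ w^*=\frac{adq+2bcd}{2adq+2bcd+ac}=\frac12+\frac{c(2bd-a)}{2(2adq+2bcd+ac)}, \]
where $a=\tr(\Sig^2)+(\tr(\Sig))^2$, $b=\lambda_1+\tr(\Sig)$, and $d=\lambda_1-\lambda_2$.
For $m\ge2$, the estimate $\hat w^*$ is obtained by computing $\hat b$ and $\hat d$ from $\hat{\Sig}=\SE/m$ and using
\[
\hat a=\frac{\tr(\SE^2)-(\tr(\SE))^2/m}{(m+2)(m-1)}+(\tr(\hat{\Sig}))^2,\qquad \hat c=\tr(\SR)-q\,\tr(\hat{\Sig}).
\]
When $\hat w^*\notin[0,1]$, any equivariant convention may be adopted.

\begin{theorem}\label{thm:inadm}
If $1/2<w\le1$, then $\hg(w)$ is inadmissible.
If $n>2+q$, then $\hg(\hat w^*)$ is inadmissible.
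In both cases, the estimator $\tilde{\bm\gamma}_1$ of Theorem~\ref{thm:switch} has a strictly smaller mean squared error for every parameter value.
\end{theorem}

\begin{proof}
Let $\ell$ be the largest eigenvalue of $\ST-\vartheta\SR$, and let $\bm{M}$ have elements $\bm{u}_i'(\ST-\vartheta\SR)\bm{u}_j$ for $2\le i,j\le r$.
The vector $\hg(w)$ lies in the column space of $\ST$.
Whenever $\ell\bm{I}-\bm{M}$ is invertible, its eigenvalue equation gives
\begin{equation}\label{eta}
\et=\vartheta\,(\bm{u}_1'\SR\bm{u}_1)(\ell\bm{I}-\bm{M})^{-1}\bm{\zeta}.
\end{equation}

Let $\bm{P}$ be the projection of $\mathbb{R}^N$ onto the first $q$ coordinates.
Take a unit vector $\bm{o}_1$ with $q/N<\pi_1:=\bm{o}_1'\bm{P}\bm{o}_1<1$.
Since $\bm{P}\bm{o}_1$ is not a multiple of $\bm{o}_1$, we can extend $\bm{o}_1$ to an orthonormal system $\bm{o}_1,\dots,\bm{o}_r$ with $\pi_j:=\bm{o}_j'\bm{P}\bm{o}_1\ne0$ for all $j$.
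For small $s>0$, consider the $N\times p$ matrix
\[ \bm{Z}(s)=\Bigl(\bm{o}_1,\frac s2\bm{o}_2,\dots,\frac sr\bm{o}_r,\bm{0},\dots,\bm{0}\Bigr). \]
For this sample the $\bm{u}_j$ are coordinate vectors, $\zeta_j=s\pi_j/(j\pi_1)$, and $\tr(\bm{C})=O(s^2)$.
As $s\to0$, we have $\ell\to1-\vartheta\pi_1>0$ and $\bm{M}\to\bm{0}$, so \eqref{eta} gives
\[ \eta_j=\frac{\vartheta\pi_1}{1-\vartheta\pi_1}\zeta_j+o(s) \]
uniformly in $\vartheta\in(0,1]$.
If $\vartheta$ stays away from $0$, then $\|\et\|$ and $\delta$ are both of exact order $s$, and \eqref{event} holds for small $s$.
By continuity, it holds on a neighborhood of $\bm{Z}(s)$.
Theorem~\ref{thm:switch} thus applies to $\hg(w)$.

At $\bm{Z}(0)$, writing $l=(1-\pi_1)/m$, we have
\[ \hat a=\frac{2m+2}{m+2}\,l^2,\qquad \hat b=2l,\qquad \hat c=\pi_1-ql>0,\qquad \hat d=l. \]
Hence $2\hat b\hat d>\hat a$ and $1/2<\hat w^*<1$.
Since $\hat w^*$ is continuous near $\bm{Z}(0)$, the same argument applies to $\hg(\hat w^*)$.
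\end{proof}

\begin{remark}\label{rem:wstar}
Let $v=\lambda_1/\tr(\Sig)$ and normalize $\tr(\Sig)=1$.
Then $2bd\ge2(1+v)(2v-1)$ and $a\le1+v^2+(1-v)^2$.
Consequently, $w^*>1/2$ whenever $\bm{\alpha}\ne\bm{0}$ and $v>\sqrt3-1\approx0.732$.
Such ratios occur in allometry; for the painted turtle data analyzed in \cite{TM26}, the estimate of $v$ exceeds $0.95$.
\end{remark}

We have not tried to make $\mathcal{E}$ as large as possible, and it can be rare in small samples.
The next theorem shows that it is typical in large samples.

\begin{theorem}\label{thm:typical}
Let $1/2<w\le1$ and $\hg=\hg(w)$.
Fix $p$, $q$, $\bm{\alpha}\ne\bm{0}$, and $\Sig$ with distinct eigenvalues, and suppose that $n^{-1}\bm{X}'\bm{X}$ has a positive-definite limit.
Then the probability of $\mathcal{E}$ tends to $1$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Put $c_\infty=\lim c/n>0$ and $d_j=\lambda_1-\lambda_j$.
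For $j\ge2$, the variables $A_j=n^{-1/2}\g'\SR\bm{\gamma}_j$ and $B_j=n^{-1/2}\g'\SE\bm{\gamma}_j$ are independent, with limiting distributions $\mathcal{N}(0,c_\infty\lambda_j)$ and $\mathcal{N}(0,\lambda_1\lambda_j)$.
The matrix $n^{-1}\Gam'\ST\Gam$ converges in probability to $\diag(\lambda_1+c_\infty,\lambda_2,\dots,\lambda_p)$, and its off-diagonal elements are $O_P(n^{-1/2})$.
With suitable signs, first-order perturbation gives $\bm{u}_j\to\bm{\gamma}_j$ in probability and
\[ \sqrt n\,\bm{u}_j'\g=-\frac{A_j+B_j}{c_\infty+d_j}+o_P(1)\qquad(j\ge2). \]
Since $\bm{Z}_R=\bm{\nu}\g'+O_P(1)$, it follows that $\tr(\bm{C})=O_P(n^{-1})$ and, using \eqref{eta},
\[
\sqrt n\,\zeta_j=\frac{A_j}{c_\infty}-\frac{A_j+B_j}{c_\infty+d_j}+o_P(1),\qquad
\eta_j=\frac{\vartheta c_\infty}{(1-\vartheta)c_\infty+d_j}\,\zeta_j+o_P(n^{-1/2}).
\]
Each $\sqrt n\,\zeta_j$ has a nondegenerate normal limit.
Hence $\eta_j\zeta_j>0$ with probability tending to $1$, while $\delta=O_P(n^{-1/2})$ and $\delta^2/\|\et\|=O_P(n^{-1/2})$.
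\end{proof}

\begin{remark}
By \citet[Theorem 3.2]{TM26}, the limiting variance of $\sqrt n\,\bm{\gamma}_j'\hg(w)$ is
$\lambda_j\{w^2\lambda_1+(1-w)^2c_\infty\}/\{wd_j+(1-w)c_\infty\}^2$,
which increases strictly on $[1/2,1]$.
Under Theorem~\ref{thm:typical}, $\tilde{\bm\gamma}_1$ has the limiting distribution of $\hg^{(T)}$, so the improvement is of first order.
\end{remark}

\section{Stochastic monotonicity in the weight}\label{sec:5}

We now compare members of the class with each other.
Write $T(w)=|\hg(w)'\g|$.

\begin{theorem}\label{thm:mono}
Suppose that at least one of the following holds:
\[ \mbox{\rm(i)}\ q=1;\qquad \mbox{\rm(ii)}\ \lambda_2=\dots=\lambda_p;\qquad \mbox{\rm(iii)}\ \bm{\alpha}=\bm{0}. \]
Then, for $1/2\le w_1<w_2\le1$,
\[ \Pr(T(w_1)>u)\ge\Pr(T(w_2)>u)\quad\mbox{for all }u,\qquad R(\hg(w_1))<R(\hg(w_2)). \]
\end{theorem}

In particular, if $q=1$ or $p=2$, then $\hg^{(T)}$ dominates every $\hg(w)$ with $w>1/2$.
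The proof rests on the fact that the velocity of the eigenvector, multiplied by a Jacobian, is the gradient of a log-concave function.
We prepare two lemmas.
The first is a known change of variables (see, e.g., \citealp{TJKZ20}), and we include its short proof.

\begin{lemma}\label{lem:jac}
For an $N\times p$ matrix $\bm{G}$, let $\rh$ be the first principal eigenvector of $\bm{G}'\bm{G}$, with $\rh'\g>0$.
Let $\bm{H}=\bm{H}(\rh)$ make $(\rh,\bm{H})$ orthogonal, and put $\bm{y}=\bm{G}\rh$, $\ell=\|\bm{y}\|^2$, and $\bm{\Omega}=\bm{G}\bm{H}$.
Up to a null set,
\[ \mathrm{d}\bm{G}=\ell^{(1-p)/2}D\,\mathrm{d}\bm{\Omega}\,\mathrm{d}\bm{y}\,\mathrm{d}\rh, \]
where $\mathrm{d}\bm{\Omega}$ is the Lebesgue measure on $\{\bm{\Omega}:\bm{\Omega}'\bm{y}=\bm{0}\}$, and $D=\det(\ell\bm{I}-\bm{\Omega}'\bm{\Omega})$ if this matrix is positive definite and $D=0$ otherwise.
As a function of $\bm{\Omega}$, $D$ is Lipschitz, compactly supported, and log-concave.
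\end{lemma}

\begin{proof}
Apart from a null set, $\bm{G}=\bm{y}\rh'+\bm{\Omega}\bm{H}'$ corresponds bijectively to the triples with $\bm{\Omega}'\bm{y}=\bm{0}$ and $D>0$.
The asserted measure does not depend on the choice of $\bm{H}$, so at a given point we may assume that $\bm{H}$ is smooth with $\bm{H}'\mathrm{d}\bm{H}=\bm{0}$.
Writing $\mathrm{d}\rh=\bm{H}\mathrm{d}\bm{\theta}$ and differentiating $\bm{\Omega}'\bm{y}=\bm{0}$, we get
\[
(\mathrm{d}\bm{G})\rh=\mathrm{d}\bm{y}-\bm{\Omega}\,\mathrm{d}\bm{\theta},\qquad
\bm{H}'(\mathrm{d}\bm{G})'\bm{y}/\sqrt\ell=\sqrt\ell\,\mathrm{d}\bm{\theta}-\bm{\Omega}'\mathrm{d}\bm{y}/\sqrt\ell .
\]
The parts of $(\mathrm{d}\bm{G})\bm{H}$ and $\mathrm{d}\bm{\Omega}$ orthogonal to $\bm{y}$ agree.
The Jacobian is thus $\det(\sqrt\ell\,\bm{I}-\bm{\Omega}'\bm{\Omega}/\sqrt\ell)$.

On its support, which is compact and convex, $D$ is a polynomial vanishing on the boundary, so $D$ is Lipschitz.
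It is log-concave because $\ell\bm{I}-\bm{\Omega}'\bm{\Omega}$ is matrix concave in $\bm{\Omega}$ and $\log\det$ is concave and increasing.
\end{proof}

The second lemma uses the parity argument behind the first inequality of \cite{G67}.

\begin{lemma}\label{lem:parity}
Let $f\ge0$ be a Lipschitz, compactly supported, log-concave function on $\mathbb{R}^k$, and let $\varphi>0$ be continuous.
Suppose that both are even in each coordinate.
Let $\Psi$ be an everywhere convergent power series with nonnegative coefficients.
Then $-\int(\partial_jf)\Psi\varphi\,\mathrm{d}\bm{z}\ge0$ for every $j$.
The inequality is strict if $f\not\equiv0$ and the coefficient of $z_j$ in $\Psi$ is positive.
\end{lemma}

\begin{proof}
The function $-\partial_jf$ is odd in $z_j$ and even in the other coordinates, and $-z_j\partial_jf\ge0$ almost everywhere.
A monomial that is odd in $z_j$ and even in the other coordinates therefore gives a nonnegative integrand, and every other monomial gives the integral $0$.
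If $f\not\equiv0$, the monomial $z_j$ gives a positive integral.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Put $\tau=(1-w)/w$ and $\bm{G}=(\sqrt\tau\bm{Z}_R',\bm{Z}_E')'$, so that $\bm{G}'\bm{G}=\bm{S}(w)/w$.
Let $\phi$ be nondecreasing and continuously differentiable on $[0,1]$.
We show that $\E[\phi(T(w))]$ is nondecreasing in $\tau\in[0,1]$, and strictly increasing if $\phi(t)=t$.

First, we differentiate the expectation.
The $N\times p$ matrices with a multiple largest singular value form a semialgebraic set of dimension $Np-2$.
Indeed, they are described by this value, a partial isometry of rank two ($2N+2p-7$ parameters), and an $(N-2)\times(p-2)$ block.
Letting $\tau$ vary adds at most one dimension.
Hence, almost surely, the largest eigenvalue of $\tau\SR+\SE$ is simple for all $\tau>0$; it is also simple for $\tau=0$.
Use the notation of Lemma~\ref{lem:jac} with $\bm{H}$ as in \eqref{basis}, so that $t=T(w)$, and put $\bm{M}=\bm{\Omega}'\bm{\Omega}$.
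Then $\phi(T(w))$ is locally Lipschitz in $\tau$, and its derivative is almost everywhere equal to
\begin{equation}\label{V}
V_\tau=\phi'(t)\,\ep'(\ell\bm{I}-\bm{M})^{-1}\bm{H}'\SR\rh .
\end{equation}
The variable $\tau V_\tau$ is a fixed function of $\bm{G}$, and $|\tau V_\tau|D\le\ell^{p-1}\max\phi'$.
The density of $\bm{G}$ is continuous in $\tau$ and has a Gaussian bound, locally uniformly in $\tau>0$.
By Lemma~\ref{lem:jac}, the Fubini theorem, and dominated convergence, $\E[\phi(T(w))]$ has the continuous derivative $\E[V_\tau]$ on $\tau>0$.
It is also continuous at $\tau=0$.

Next, we compute $\E[V_\tau]$ for $0<\tau<1$.
Fix $\rh$ and $\bm{y}=(\bm{y}_R',\bm{y}_E')'$, where $\bm{y}_R\in\mathbb{R}^q$, and put $\ell_R=\|\bm{y}_R\|^2$, $\ell_E=\|\bm{y}_E\|^2$, and $\omega=\sqrt{\ell_R\ell_E/\ell}$.
The matrices $\bm{\Omega}$ with $\bm{\Omega}'\bm{y}=\bm{0}$ are parametrized isometrically by $\bm{z}\in\mathbb{R}^{p-1}$ and $\bm{\Xi}=(\bm{\Xi}_R',\bm{\Xi}_E')'$ through
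\[
\bm{\Omega}=\omega\begin{pmatrix}\bm{y}_R/\ell_R\\-\bm{y}_E/\ell_E\end{pmatrix}\bm{z}'+\begin{pmatrix}\bm{\Xi}_R\\\bm{\Xi}_E\end{pmatrix},\qquad \bm{\Xi}_R'\bm{y}_R=\bm{\Xi}_E'\bm{y}_E=\bm{0}.
\]
In these coordinates, $\bm{M}=\bm{z}\bm{z}'+\bm{\Xi}'\bm{\Xi}$ and
\begin{align*}
&\bm{H}'\SR\rh=\frac\omega\tau\bm{z},\qquad \bm{H}'\ST\rh=\frac{(1-\tau)\omega}{\tau}\bm{z},\qquad \rh'\ST\rh=\frac{\ell_R}{\tau}+\ell_E,\\
&\bm{H}'\ST\bm{H}=\frac{\ell_R+\ell_E/\tau}{\ell}\bm{z}\bm{z}'+\frac1\tau\bm{\Xi}_R'\bm{\Xi}_R+\bm{\Xi}_E'\bm{\Xi}_E,\\
&\g'\SR\g=\frac{(t\ell_R+\omega\ep'\bm{z})^2}{\tau\ell_R}+\frac{\|\bm{\Xi}_R\ep\|^2}{\tau}.
\end{align*}
By \eqref{tilt}, we integrate against $\exp\{-\tr(\Sig^{-1}\ST)/2\}h(\g'\SR\g)$.
By \eqref{basis} and \eqref{cross}, this is a positive function of $(\rh,\bm{y})$ times $\varphi(\bm{z})\psi(\bm{\Xi})\Psi(\bm{z},\bm{\Xi})$, where
\begin{align*}
\varphi&=\exp\Bigl\{-\frac{\ell_R+\ell_E/\tau}{2\ell}\sum_j\kappa_jz_j^2\Bigr\},\qquad
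\psi=\exp\Bigl\{-\frac12\sum_j\kappa_j\bigl(\bm{\Xi}_R'\bm{\Xi}_R/\tau+\bm{\Xi}_E'\bm{\Xi}_E\bigr)_{jj}\Bigr\},\\
\Psi&=\exp\Bigl\{\frac{(1-\tau)\omega}{\tau t}\sum_j\Delta_j\epsilon_jz_j\Bigr\}\,
h\Bigl(\frac{(t\ell_R+\omega\ep'\bm{z})^2}{\tau\ell_R}+\frac{\|\bm{\Xi}_R\ep\|^2}{\tau}\Bigr).
\end{align*}
Because $\tau<1$, $\Psi$ is a power series in $\bm{z}$ with nonnegative coefficients, and the coefficient of $z_j$ is positive if $\epsilon_j>0$.
This is where $w>1/2$ enters.
Moreover, $\nabla_{\bm z}D=-2D(\ell\bm{I}-\bm{M})^{-1}\bm{z}$ wherever $D>0$, so \eqref{V} gives
\[ V_\tau D=-\frac{\omega\phi'(t)}{2\tau}\,\ep'\nabla_{\bm z}D. \]
Consequently, $\E[V_\tau]$ is the integral over $(\rh,\bm{y})$ of a positive function times $\phi'(t)J$, where
\[ J=-\sum_j\epsilon_j\iint\frac{\partial D}{\partial z_j}\,\Psi\varphi\psi\,\mathrm{d}\bm{z}\,\mathrm{d}\bm{\Xi}. \]

Finally, we show that $J>0$ whenever $\ep\ne\bm{0}$.
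We use the theorem of \cite{P73} that integrating a log-concave function over some of its variables gives a log-concave function.

In case (i) we have $\bm{\Xi}_R=\bm{0}$, and in case (iii) we have $h\equiv1$.
In both cases $\Psi$ is free of $\bm{\Xi}$.
The function $f(\bm{z})=\int D\psi\,\mathrm{d}\bm{\Xi}$ is nonzero, Lipschitz, compactly supported, and log-concave.
It is even in each $z_j$, since reversing $z_j$ together with the $j$-th column of $\bm{\Xi}$ preserves $D$ and $\psi$.
Lemma~\ref{lem:parity} gives $J>0$.

In case (ii), $\bm{H}'\Sig^{-1}\bm{H}=\lambda_2^{-1}\bm{I}-(\lambda_2^{-1}-\lambda_1^{-1})\ep\ep'$, so we can choose $\bm{H}$ in \eqref{basis} with $\ep=(\epsilon_1,0,\dots,0)'$.
Fix $\bm{\Xi}$.
Then $\Psi$ depends only on $z_1$, and
\[ f(z_1)=\int D\,\varphi(0,z_2,\dots,z_{p-1})\,\mathrm{d}z_2\cdots\mathrm{d}z_{p-1} \]
is Lipschitz, compactly supported, and log-concave.
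It is even because $D$ is unchanged by $\bm{z}\mapsto-\bm{z}$, and it is nonzero for $\bm{\Xi}$ near $\bm{0}$.
Applying Lemma~\ref{lem:parity} with $k=1$ and integrating over $\bm{\Xi}$ gives $J>0$.

Thus $\E[V_\tau]\ge0$ on $(0,1)$, with strict inequality for $\phi(t)=t$, as required.
\end{proof}

At the two ends of $[1/2,1]$, none of the conditions (i)--(iii) is needed.

\begin{theorem}\label{thm:ends}
For every parameter value, $T(1/2)$ is stochastically at least as large as $T(1)$, and $R(\hg^{(T)})<R(\hg(1))$.
If $\bm{\alpha}\ne\bm{0}$, then the derivative of $R(\hg(w))$ at $w=1/2$ is positive.
\end{theorem}

\begin{proof}
The distribution of $T(1)$ is free of $\bm{\alpha}$.
By Theorem~\ref{thm:mono}(iii), the first assertion follows if $T(1/2)$ is stochastically nondecreasing in $c$.
Take $\Gam=\bm{I}$ and write $\bm{Z}=(\bm{z}_1,\bm{Z}_2)$, where $\bm{z}_1=\bm{Z}\g$.
The matrix $\bm{Z}_2$ is independent of $\bm{z}_1$, and its distribution is invariant under rotations from the left.
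We may therefore replace $\bm{z}_1$ by $e^{s/2}\bm{o}$, where $\bm{o}$ is a fixed unit vector and $e^s/\lambda_1$ is noncentral $\chi^2_N$ with noncentrality $c/\lambda_1$.
The variable $s$ is stochastically increasing in $c$.
The largest eigenvalue of $\ST$ is
\[ \ell(s)=\max_{\|\bm{x}\|=1}\{e^s(\bm{o}'\bm{x})^2+\|\bm{Z}_2'\bm{x}\|^2\}, \]
a maximum of log-convex functions of $s$.
Where this eigenvalue is simple, the maximizer satisfies $(\log\ell)'(s)=e^s(\bm{o}'\bm{x})^2/\ell=T(1/2)^2$.
Hence $T(1/2)$ is nondecreasing in $s$.

For the second assertion, we show that $\E[V_1]>0$ for $\phi(t)=t$ in \eqref{V}.
Under $\E_0$, we may replace $\SR$ by $\bm{Z}'\bm{P}\bm{Z}$, where $\bm{P}$ is an independent, uniformly distributed orthogonal projection of rank $q$ on $\mathbb{R}^N$.
By rotation invariance, the average of $\bm{P}\,h(\bm{z}_1'\bm{P}\bm{z}_1)$ over $\bm{P}$ has the form $\beta_0\bm{I}+\beta_1\bm{z}_1\bm{z}_1'$.
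Comparing its trace with its quadratic form at $\bm{z}_1$ gives
\[ \beta_1(1-1/N)\|\bm{z}_1\|^4=\mathrm{Cov}_{\bm P}\bigl(\bm{z}_1'\bm{P}\bm{z}_1,\ h(\bm{z}_1'\bm{P}\bm{z}_1)\bigr)>0, \]
because $h$ is strictly increasing when $c>0$.
Since $\bm{H}'\ST\rh=\bm{0}$, $\bm{H}'\ST\g=\bm{M}\ep$, and $\g'\ST\rh=\ell t$, we obtain from \eqref{tilt} that
\[ \E[V_1]=\E_0\bigl[\beta_1\ell t\,\ep'(\ell\bm{I}-\bm{M})^{-1}\bm{M}\ep\bigr]>0. \]
As $\tau$ decreases in $w$ and $R(\hg(w))=2-2\E[T(w)]$, the assertion follows.
\end{proof}

\begin{remark}
Under (i) or (ii) with $\bm{\alpha}\ne\bm{0}$, every minimizer of the exact mean squared error lies in $[0,1/2)$.
In all simulations of \cite{TM24}, the errors at $w=0.5$, $0.6$, and $1$ are increasing.
Theorem~\ref{thm:mono}(ii) proves this ordering for the designs of their Tables 1, 2, and 3(a).
\end{remark}

\section{Concluding remarks}\label{sec:6}

In the model \eqref{model}, a fixed weight is admissible exactly when the residual sum-of-squares matrix receives no more weight than the regression sum-of-squares matrix.
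A choice within $[0,1/2]$ must therefore rest on information about the parameters, whereas every larger weight can be improved without such information.

Two questions are left open.
First, when $q\ge2$, $\bm{\alpha}\ne\bm{0}$, and the minor eigenvalues differ, we have not proved that $\hg^{(T)}$ itself is better than $\hg(w)$ for all $1/2<w<1$.
The term $\|\bm{\Xi}_R\ep\|^2$ in $\Psi$ then destroys the symmetry needed for Lemma~\ref{lem:parity}; Theorem~\ref{thm:inadm} is not affected.
Second, our results suggest replacing $\hat w^*$ by $\min\{\hat w^*,1/2\}$, but we have proved an improvement only when the replacement is made on the event \eqref{event}.

\end{document}
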